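# On Locally Minimax Spectral Density Estimators for Gaussian Random Fields Whose Spectrum May Vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-mean homogeneous Gaussian field is observed on a cube of $N$ sites in $Z^n$, and its spectral density is to be estimated at one frequency. The autocovariances obey a known bound of order $|s|^{-n-\beta}$, with $\beta>0$, but the spectral density need not be bounded away from zero. The minimax risk in a neighborhood of a given spectral density is determined up to constant factors, for every density that obeys the bound with a factor of two to spare. A single estimator, whose whole kernel is chosen from the data, attains all these local rates without logarithmic loss. The same is true for exponentially decaying and for compactly supported autocovariances, provided the variance of the field is bounded below.

Dimension four is critical. For $\beta>2$, the rate at a nondegenerate zero is $N^{-2/n}$ if $n\le3$, $(N\log N)^{-1/2}$ if $n=4$, and $N^{-\beta/(2\beta+n-4)}$ if $n\ge5$. If $\beta$ is only known to lie in a compact interval, the local rates are attained with $N/\log N$ in place of $N$.

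**Keywords.** Critical dimension, data-driven kernels, flat-top lag-windows, leakage, local minimax risk, random fields, spectral zeros.

## 1. Introduction

Let $\{X(t),t\in Z^n\}$ be a real homogeneous Gaussian field with mean zero, autocovariance $R(s)$, and spectral density

$$f(w)=\frac1{(2\pi)^n}\sum_{s\in Z^n}R(s)e^{-i(w\cdot s)},\qquad w\in\mathbb T=R^n/(2\pi Z)^n .$$

The field is observed on the cube $E_N=\{1,\dots,L\}^n$, where $N=L^n$. The quantity to be estimated is $f(w_0)$.

Politis and Romano (1994) showed that flat-top lag-window estimators have root mean squared error $O(N^{-\beta/(2\beta+n)})$ when $R(s)=O(|s|^{-n-\beta})$, and $O(N^{-1/2})$ when $R$ has compact support. They pointed out that a lower bound was missing for $n>1$, and they left open the data-driven choice of the window. Worst-case lower bounds, known for time series from Samarov (1977), have since been obtained for fields by Kartsioukas, Stoev and Hsing (2023); see also Romero and Speckbacher (2021) and, for point processes, Mastrilli (2025). An empirical bandwidth rule was analyzed by Politis (2003).

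A worst-case rate says little about frequencies where $f$ is small. Yet those are the frequencies at which two concerns of Politis and Romano (1994), negative estimates and leakage, become serious. Spectral zeros arise whenever a field has been differenced, and they define the hyperuniform media of physics (cf. Torquato (2018)). At a zero, the familiar rule that the variance is proportional to $f^2(w_0)$ gives no information.

Spectra of large dynamic range have long been treated by tapering; see Thomson (1982) and Dahlhaus (1990). Faster rates at a spectral zero are known in the parametric MA(1) model (cf. Davis and Dunsmuir (1996)). For probability densities, Patschkowski and Rohde (2016) obtained improved rates in regions of low density. The white noise approximation of Golubev, Nussbaum and Zhou (2010) does not apply here, since it concerns time series whose spectrum is bounded below. We know of no earlier determination of the best rate near a spectral zero of a random field.

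In the present paper the best rate is expressed as a functional of the individual spectral density, and one estimator is shown to attain it. The main difficulty is that the optimal kernel depends on the local size of $f$ at the finest resolution $1/L$. A pilot estimate at that resolution has a bounded number of degrees of freedom. It is therefore inconsistent, and at some frequencies it can be too small by a power of $N$. We show that a kernel optimized against such a pilot nevertheless loses only a constant factor.

Section 2 constructs the estimator, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Spectral estimators based on a data-driven kernel

For an even real function $h$ on $\mathbb T$, write $R_h(s)=\int h(w)e^{i(w\cdot s)}dw$. The symbol $|\cdot|$ denotes Euclidean length, or distance to the origin on $\mathbb T$. The prior information is that $f$ belongs to a known class $\mathcal H$ of the following type.

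**Condition $H_\beta$:** The number $\beta$ is positive, and $\mathcal H$ is a convex, uniformly closed set of continuous even functions such that

1. $\mathcal H$ contains a positive constant;
2. if $h\in\mathcal H$, and $h'$ is even with $|R_{h'}(s)|\le|R_h(s)|$ for all $s$, then $h'\in\mathcal H$;
3. for some $B_0$, we have $\sum_{|s|\ge r}R_h(s)^2\le B_0(1+r)^{-2\beta-n}$ for all $h\in\mathcal H$ and $r\ge0$.

Let $\mathcal F$ be the set of nonnegative members of $\mathcal H$. For $f\in\mathcal F$, define the *envelope*

$$\sigma_f(w)=\varepsilon+\max_{|v-w|\le1/L}f(v),\qquad \varepsilon=L^{-\beta},\tag{1}$$

and the *local rate*

$$\rho_N(f)=\sup\Big\{h(w_0):\ h\in\mathcal H,\ \ N\int\frac{h^2}{\sigma_f^2}\le1\Big\}.\tag{2}$$

These definitions make sense for real $N\ge1$, with $L=N^{1/n}$. Formula (2) is a modulus of continuity in the sense of Ibragimov and Khasminskii (1984) and Donoho (1994). Its metric is that of the Whittle likelihood, with $f$ replaced by its envelope.

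The estimator involves two constants $A$ and $D$. First $A$, and then $D$, is taken sufficiently large, independently of $N$, $f$ and $w_0$. The construction has three steps.

*Tapering.* Let $X^*$ be the sum of $X$ and an independent Gaussian white noise with spectral density $A\varepsilon$. Fix linearly independent real $C^\infty$ tapers $\tau_0,\dots,\tau_{11}$ with compact support in $(0,1)^n$. The support of $\tau_0$ is to be disjoint from the other supports. Put

$$d_l(w)=c_l\sum_{t\in E_N}\tau_l(t/L)X^*(t)e^{-i(w\cdot t)},\qquad \varphi_l(w)=c_l\sum_{t\in E_N}\tau_l(t/L)e^{-i(w\cdot t)},$$

where $c_l>0$ is chosen so that $\int|\varphi_l|^2=1$. With $\Phi=|\varphi_0|^2$, the tapered periodogram $I=|d_0|^2$ has mean $\Phi*f+A\varepsilon$.

*Pilot weights.* Let $G=2\lfloor L/(2D)\rfloor$, and divide $\mathbb T$ into the $G^n$ cubes with vertices in $(2\pi/G)Z^n$. Since $G$ is even, the map $w\mapsto-w$ sends each cube to a different one. Let $\Omega_j$ be the union of the $j$th such pair, and let $\pm w_j$ be its two centers. Collect the real and imaginary parts of $d_1(w_j),\dots,d_{11}(w_j)$ in a vector $Y_j\in R^{22}$, and put $t_j=|Y_j|^4$. This is a crude estimate of $\sigma_f^2(w_j)$.

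*The kernel.* Let $\mathcal K$ be the space of even real trigonometric polynomials of degree at most $L$ in each variable. For $\kappa\in\mathcal K$, put

$$b(\kappa)=\sup_{h\in\mathcal H}\Big|\int\kappa\,(\Phi*h)-h(w_0)\Big|,\qquad Q_j(\kappa)=\frac1N\int_{\Omega_j}\kappa^2 .$$

Let $\hat\kappa$ solve the convex problem

$$F=\min_{\kappa\in\mathcal K}\Big\{b(\kappa)^2+\sum_jt_jQ_j(\kappa)\Big\}.\tag{3}$$

The $t_j$ are almost surely positive, so the solution exists and is unique. The estimator is

$$\hat f(w_0)=\int\hat\kappa(w)\,\{I(w)-A\varepsilon\}\,dw.\tag{4}$$

## 3. Performance of the data-driven spectral estimators

The following three classes correspond to the weak dependence conditions of Politis and Romano (1994). In each of them $B$ and $K$ are positive constants, and $\mathcal H$ consists of all even $h$ obeying the stated bound.

**Condition $C_1$:** $|R_h(s)|\le B(1+|s|)^{-K}$, where $K>n$.

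**Condition $C_2$:** $|R_h(s)|\le Be^{-K|s|}$.

**Condition $C_3$:** $|R_h(s)|\le B$, and $R_h(s)=0$ for $|s|>K$.

Condition $C_1$ implies $H_\beta$ with $\beta=K-n$, and this value of $\beta$ is always used with it. Conditions $C_2$ and $C_3$ imply $H_\beta$ for every $\beta$. Sobolev balls of order $\beta+n/2$ also satisfy $H_\beta$.

Unless stated otherwise, $c$ and $C$ are positive constants that do not depend on $N$, $f$ or $w_0$, and $N$ is assumed to exceed such a constant. We write $x\asymp y$ if $cy\le x\le Cy$.

**Theorem 1** *Under Condition $H_\beta$, every $f\in\mathcal F$ satisfies*

$$\big\{E(\hat f(w_0)-f(w_0))^2\big\}^{1/2}\le C(\rho_N(f)+\varepsilon),\qquad (EF)^{1/2}\le C(\rho_N(f)+\varepsilon).$$

*Furthermore, for each $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that the interval $\hat f(w_0)\pm C_\alpha(\sqrt F+\varepsilon)$ covers $f(w_0)$ with probability at least $1-\alpha$, for every $f\in\mathcal F$.*

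The next theorem shows that $\rho_N(f)$ cannot be improved, even if the spectral density is known in advance to within a small fraction of its envelope. Let

$$\mathcal U_\delta(f)=\{g\in\mathcal F:\ |g-f|\le\delta\sigma_f\}.$$

**Theorem 2** *Assume Condition $H_\beta$, and let $0<\delta\le1$. There is a constant $c_\delta>0$ such that, whenever $2f\in\mathcal F$,*

$$\inf_T\ \sup_{g\in\mathcal U_\delta(f)}E_g|T-g(w_0)|\ge c_\delta\,\rho_N(f),$$

*where the infimum is over all estimators, randomized or not.*

The term $\varepsilon$ that separates the two bounds can be removed under each of the three conditions.

**Corollary 1** *Under Condition $C_1$, we have $\rho_N(f)\ge c\varepsilon$ for all $f\in\mathcal F$. Under Condition $C_2$ or $C_3$, the same holds for all $f\in\mathcal F$ with $R_f(0)\ge v_0>0$, provided $\beta$ is chosen large enough in terms of $\mathcal H$ and $v_0$. In these cases, if $2f\in\mathcal F$ and $\delta\in(0,1]$ is fixed, the minimax root mean squared error over $\mathcal U_\delta(f)$ is of exact order $\rho_N(f)$, and the estimator (4) attains it.*

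We now evaluate $\rho_N(f)$ in some important cases. In the next theorem $w_0$ is fixed, and the constants may depend on it. In parts (b) and (c) they may also depend on $f$.

**Theorem 3** *(a) Assume Condition $C_1$ with $\beta>2$. For $0\le a\le1$, put $\bar a=a+N^{-2/n}$ and $a_*=N^{-2/(2\beta+n-4)}$. Then, uniformly in $a$,*

$$\sup_{f\in\mathcal F,\ f(w_0)\le a}\rho_N(f)\asymp\begin{cases}(\bar a^2/N)^{\beta/(2\beta+n)}&\text{if }\bar a\ge a_*,\\ \bar a^{\,1-n/4}N^{-1/2}&\text{if }\bar a<a_*,\ n\le3,\\ \{N\log(2a_*/\bar a)\}^{-1/2}&\text{if }\bar a<a_*,\ n=4,\\ N^{-\beta/(2\beta+n-4)}&\text{if }\bar a<a_*,\ n\ge5.\end{cases}\tag{5}$$

*This order is attained by some $f$ with $2f\in\mathcal F$.*

*(b) Assume Condition $C_1$ with $\beta>2$, and fix $f\in\mathcal F$. Suppose that $f(w)\asymp\operatorname{dist}(w,\mathcal Z)^2$ near $w_0$, where $\mathcal Z$ is a smooth submanifold through $w_0$ of codimension $k\in\{1,\dots,n\}$. Then*

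$$\rho_N(f)\asymp\begin{cases}L^{-\beta(n+4-k)/(2\beta+n-k)}&\text{if }k\le3,\\ (N\log N)^{-\beta/(2\beta+n-4)}&\text{if }k=4,\\ N^{-\beta/(2\beta+n-4)}&\text{if }k\ge5.\end{cases}\tag{6}$$

*(c) Assume Condition $C_3$, take $\beta>n/2$, and fix $f\in\mathcal F$. If $1/f$ is square integrable on $\mathbb T$, then $\rho_N(f)\asymp N^{-1/2}$. If $1/f$ is square integrable on no neighborhood of $w_0$, then $\rho_N(f)+\varepsilon=o(N^{-1/2})$.*

For $a=1$, formula (5) gives the flat-top rate $N^{-\beta/(2\beta+n)}$. For $a=0$, it shows that in dimensions $n\le4$ every spectral zero is estimated faster than $N^{-1/2}$, although the model is nonparametric. The case $k=n$ of (6) is that of a nondegenerate zero. There, for $n\ge5$, the rate is the usual nonparametric one with the dimension reduced by four. On a curve of zeros in the plane, (6) gives $N^{-5\beta/(4\beta+2)}$, which is faster than $1/N$.

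The last theorem dispenses with knowledge of the decay exponent.

**Theorem 4** *Fix $B$ and $n<K_1<K_2$. There is an estimator $\check f(w_0)$, not depending on $K$, with the following property. If $f\ge0$ satisfies Condition $C_1$ for some $K\in[K_1,K_2]$, then*

$$\big\{E(\check f(w_0)-f(w_0))^2\big\}^{1/2}\le C\rho_{N/\log N}(f),$$

*where the local rate is computed for that value of $K$.*

## 4. Practical comments and open questions

**4.1. Nonnegativity and randomization.** Replacing (4) by its positive part cannot increase the error. The artificial white noise can be removed by taking the conditional expectation given the data. By Jensen's inequality, this cannot increase the mean squared error.

**4.2. The critical dimension.** Near a nondegenerate zero, the periodogram at distance $r$ from $w_0$ has variance of order $r^4$. The information about an added constant is therefore of order $N\int_{1/L}^1r^{n-5}dr$. For $n\le3$ it comes from the few Fourier frequencies closest to $w_0$. For $n=4$ all scales contribute equally, and for $n\ge5$ the distant frequencies dominate. When the zeros form a curve or a surface, the most precise periodogram values lie along it. This is why (3) selects the shape of the kernel as well as its width.

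**4.3. Scope of the results.** By Lemma 1 below, multiplying $L$ by a constant changes $\sigma_f$ and $\rho_N(f)$ only by constant factors. Using inscribed and circumscribed cubes, the results therefore extend to rectangles with comparable sides. Theorems 1 and 2 also hold, with the same proofs, if $h(w_0)$ is replaced throughout by any linear functional bounded by $\|h\|_\infty$.

Gaussianity is used in an essential way, and no attempt is made to obtain good constants. Theorem 2 concerns a neighborhood of $f$, since no lower bound can hold at a single $f$. A logarithmic price for unknown smoothness is unavoidable in the white noise model (Lepski (1990), Brown and Low (1996)). We do not claim that the logarithm in Theorem 4 is necessary at every $f$.

## Appendix: Technical proofs

Write $\sigma=\sigma_f$, $\sigma_j=\sigma(w_j)$ and $\rho=\rho_N(f)$. Call $h\in\mathcal H$ *admissible* if it satisfies the constraint in (2).

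Fix a smooth even flat-top lag-window $\lambda:R^n\to[0,1]$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Let $V_Mh$ be the function with coefficients $\lambda(s/M)R_h(s)$, and put $m=\lceil\beta\rceil+1$. Apply the Cauchy inequality on dyadic shells of lags, together with part 3 of Condition $H_\beta$. For $h\in\mathcal H$ and $M\ge1$ this gives

$$\|h\|_\infty\le C,\qquad\|h-V_Mh\|_\infty\le CM^{-\beta},\qquad\max_{i\le m}\|\nabla^iV_Mh\|_\infty\le CM^{m-\beta}.\tag{7}$$

In particular, $\mathcal H$ is compact in the uniform norm. By part 2 of the condition, $\mathcal H$ is symmetric and contains $V_Mh$ and $\Phi*h$.

**Lemma 1** *Let $f\in\mathcal F$.*

*(a) For all $v,w$, we have $\sigma(v)\le C(1+L|v-w|)^m\sigma(w)$.*

*(b) The ball of radius $2/L$ about any $w$ contains a ball of radius $c/L$ on which $f+\varepsilon\ge c\sigma(w)$.*

PROOF. Regard $f$ as a periodic function on $R^n$. Let $p$ be the Taylor polynomial of $V_Lf$ at $w$, of degree $m-1$. By (7),

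$$|f(v)-p(v)|\le C\varepsilon(1+L|v-w|)^m .$$

Hence $|p|\le C\sigma(w)$ for $|v-w|\le1/L$. Since all norms on polynomials of bounded degree are equivalent, it follows that $|p(v)|\le C\sigma(w)(1+L|v-w|)^{m-1}$ everywhere. This proves (a).

It also follows that $|\nabla p|\le CL\sigma(w)$ for $|v-w|\le2/L$. Let $v^*$ attain the maximum in (1). For $|v-v^*|\le\eta/L$, with $\eta\le1$, we obtain

$$f(v)\ge\sigma(w)-C\varepsilon-C\eta\sigma(w).$$

For small $\eta$, this proves (b) when $\sigma(w)/\varepsilon$ exceeds a large constant. In the remaining case (b) follows from $f\ge0$. **Q.E.D.**

Call a kernel $\psi$ *localized* if $|\psi(w)|\le C_qN(1+L|w|)^{-q}$ for every $q$. Let $W(w)=N(1+L|w|)^{-n-1}$, so that $\int W\le C$. For a localized $\psi$, Lemma 1(a) and Young's inequality give

$$\sigma^{\pm1}|\psi*u|\le C\,W*(\sigma^{\pm1}|u|),\qquad\|\sigma^{\pm1}(\psi*u)\|_2\le C\|\sigma^{\pm1}u\|_2 .\tag{8}$$

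By Poisson summation, a kernel with Fourier coefficients $\chi(s/L)$ is localized if the support and each derivative of $\chi$ are bounded uniformly in $L$. Thus $\sqrt N\varphi_l$ is localized, and hence so is $\Phi$. The same holds for the kernel of $V_M$ when $M\asymp L$.

Convolution with $\Phi$ multiplies the coefficient at lag $s$ by $\phi(s/L)$, where

$$\phi(y)=\sum_t\tau_0(t/L)\,\tau_0(t/L+y)\Big/\sum_t\tau_0(t/L)^2 .$$

The derivatives of $\phi$ are bounded uniformly in $L$, and $\phi(0)=1$. Choose $c_0\in(0,1/2)$ so small that $\phi\ge1/2$ for $|y|\le2c_0$. We also require that the support of $\tau_0$ be farther than $2c_0$ from the other supports, and that all supports be farther than $2c_0$ from the boundary of the unit cube.

Put $V=V_{c_0L}$. The even kernel $\Psi$ with multiplier $\lambda(s/(c_0L))/\phi(s/L)$ is localized, and

$$\Psi*\Phi*h=Vh.\tag{9}$$

Let $P$ be the true law of $X^*$ on $E_N$. Let $P'$ be the Gaussian law with spectral density $g=Vf+A\varepsilon$, and let $E'$ be the corresponding expectation. By (7), for large $A$,

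$$\max(f+\varepsilon,\ A\varepsilon/2)\le g\le C\sigma .$$

Under $P'$, the autocovariances vanish for $|s|\ge2c_0L$. Hence $I$ is independent of the $Y_j$ under $P'$. Finally, put

$$\nu(\kappa)^2=N^{-1}\int\kappa^2\sigma^2 .$$

**Lemma 2** *If $A$, and then $D$, are large enough, the following statements hold.*

*(a) $E'(dP/dP')^2\le2$.*

*(b) Under $P'$, the variance of $\int\kappa I$ is at most $C\nu(\kappa)^2$ for every $\kappa\in\mathcal K$.*

*(c) Under $P'$, the covariance matrix of $Y_j$ and its conditional covariance matrix given $\{Y_i,i\ne j\}$ have all their eigenvalues in $[c\sigma_j,C\sigma_j]$.*

PROOF. (a) Let $\Sigma$ and $\Sigma'$ be the two covariance matrices, and put $\Delta=\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}$. The eigenvalues of $\Sigma'$ are at least $A\varepsilon/2$. In the Frobenius norm,

$$\|\Sigma-\Sigma'\|_F^2\le N\sum_{|s|\ge c_0L}R_f(s)^2\le C\varepsilon^2 .$$

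Thus $\|\Delta\|_F\le C/A$, with $C$ independent of $A$. Whenever $\Delta$ has operator norm at most $1/2$, diagonalization gives

$$E'(dP/dP')^2=\det(\mathrm{Id}-\Delta^2)^{-1/2}\le\exp\|\Delta\|_F^2 .\tag{10}$$

This proves (a).

(b) By Lemma 1(a),

$$g(v)\le C\sqrt{\sigma(w)\sigma(w')}\,(1+L|v-w|)^{m/2}(1+L|v-w'|)^{m/2}.$$

Since $E'd_l(w)\overline{d_{l'}(w')}=\int\varphi_l(w-v)\overline{\varphi_{l'}(w'-v)}g(v)dv$, the decay of the $\varphi_l$ yields

$$|E'd_l(w)\overline{d_{l'}(w')}|\le C\sqrt{\sigma(w)\sigma(w')}\,(1+L|w-w'|)^{-n-1}.\tag{11}$$

For Gaussian data, the covariance of $I(w)$ and $I(w')$ is

$$|E'd_0(w)\overline{d_0(w')}|^2+|E'd_0(w)\overline{d_0(-w')}|^2.$$

Both $\kappa$ and $\sigma$ are even. The variance in question is therefore at most $CN^{-1}\int|\kappa\sigma|\,(W*|\kappa\sigma|)\le C\nu(\kappa)^2$.

(c) We first show that, for all $z\in\mathbb C^{12}$,

$$\int\Big|\sum_lz_l\varphi_l(w-v)\Big|^2(f(v)+\varepsilon)\,dv\ge c|z|^2\sigma(w).\tag{12}$$

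Uniformly for $|u|\le2$, the function $N^{-1/2}\varphi_l(u/L)$ converges to a positive multiple of the Fourier transform of $\tau_l$. A nontrivial linear combination of these transforms is real analytic and not identically zero. Its $L^2$ norm on any ball is therefore positive. By compactness, this norm is bounded below over all unit vectors $z$ and all balls of a fixed radius inside $\{|u|\le2\}$. Restricting the integral to the ball given by Lemma 1(b) proves (12).

A real linear combination $\sum_jx_j\cdot Y_j$ can be written as $\sum_w\sum_{l\ge1}z_l(w)d_l(w)$. Here $w$ runs over all the cube centers, and $|z(\pm w_j)|=|x_j|/2$. In its variance, the terms with $w=w'$ add up to a quantity of order $\sum_j\sigma_j|x_j|^2$, by (11) and (12). The constants in this comparison do not depend on $D$.

The centers form a grid of spacing at least $2\pi D/L$. By (11), the terms with $w\ne w'$ contribute at most $CD^{-n-1}\sum_j\sigma_j|x_j|^2$ in absolute value. Hence, for large $D$, the joint covariance matrix of the $Y_j$ lies between two constant multiples of $\operatorname{diag}(\sigma_j\mathrm{Id})$. The conditional covariance of $Y_j$ is the inverse of the $j$th diagonal block of the inverse matrix, and (c) follows. **Q.E.D.**

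The next lemma is the duality argument of Donoho (1994), combined with (9).

**Lemma 3** *There is a nonrandom $\kappa^*\in\mathcal K$ with $b(\kappa^*)+\nu(\kappa^*)\le C(\rho+\varepsilon)$.*

PROOF. The set $\mathcal H$ is compact, convex and symmetric. By the minimax theorem,

$$\inf_{\kappa\in\mathcal K}\{b(\kappa)+\nu(\kappa)\}=\sup_{h\in\mathcal H}\ \inf_{\kappa\in\mathcal K}\Big\{h(w_0)-\int\kappa(\Phi*h)+\nu(\kappa)\Big\}.$$

The inner infimum equals $h(w_0)$ if $\int\kappa(\Phi*h)\le\nu(\kappa)$ for all $\kappa\in\mathcal K$. Otherwise it is $-\infty$.

In the first case, take $\kappa=\Psi*(Vh/\sigma^2)$, which belongs to $\mathcal K$. By (9) and (8),

$$\|Vh/\sigma\|_2^2=\int\kappa(\Phi*h)\le\nu(\kappa)\le CN^{-1/2}\|Vh/\sigma\|_2 .$$

Hence $Vh/C$ is admissible, and $Vh(w_0)\le C\rho$. By (7), $h(w_0)\le C(\rho+\varepsilon)$. **Q.E.D.**

We now come to the main step, which shows that $\hat\kappa$ does not concentrate where the pilot is too small. The need for inverse moments of the weights is familiar from weighted least squares with replicated observations (cf. Carroll and Cline (1988)). Here $\hat\kappa$ has no closed form, and we use a monotonicity property instead.

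**Lemma 4** *Put $U_j=t_jQ_j(\hat\kappa)$. Then $E'\{(\sigma_j^2/t_j)^4U_j\}\le C\,E'U_j$ for every $j$.*

PROOF. Condition on $\{Y_i,i\ne j\}$. When $t_j=t$, the kernel $\hat\kappa=\kappa_t$ minimizes $\Gamma+tQ_j$, where $\Gamma$ is a fixed convex function. Let $y_t=N^{-1/2}\kappa_t$, viewed as an element of $L^2(\Omega_j)$, so that $Q_j(\kappa_t)=\|y_t\|^2$.

The vector $-t\nabla Q_j(\kappa_t)$ is a subgradient of $\Gamma$ at $\kappa_t$. Monotonicity of subgradients gives

$$\langle ty_t-t'y_{t'},\ y_t-y_{t'}\rangle\le0.$$

Expanding and using the Cauchy inequality, we obtain

$$(t\|y_t\|-t'\|y_{t'}\|)(\|y_t\|-\|y_{t'}\|)\le0 .$$

If $t<t'$ and the first factor were positive, the second would be positive too. Therefore $t^2Q_j(\kappa_t)$ is nondecreasing in $t$.

Put $r=|Y_j|/\sqrt{\sigma_j}$, so that $t_j=\sigma_j^2r^4$, and write $U_j=U(r)$. We have shown that $r^4U(r)$ is nondecreasing.

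By Lemma 2(c), the vector $Y_j/\sqrt{\sigma_j}$ is conditionally Gaussian, with some mean $\mu$ and with a precision matrix $\Pi$ whose eigenvalues lie in $[c,C]$. The conditional density $p(r)$ of its length is proportional to

$$r^{21}\int_{|x|=1}\exp(-r^2x^T\Pi x/2)\cosh(r\,x^T\Pi\mu)\,dx .$$

For $r\le2$ the exponential factor lies between two positive constants, and the hyperbolic cosine is nondecreasing in $r$. Consequently, whatever the value of $\mu$,

$$p(r)\le Cr^{21}p(r')\qquad\text{for }0<r\le1\le r'\le2 .$$

For such $r$ and $r'$ we also have $U(r)\le16r^{-4}U(r')$. Hence

$$r^{-16}U(r)p(r)\le CU(r')p(r').$$

Integrating over $r\in(0,1)$ and $r'\in(1,2)$ gives $\int_0^1r^{-16}Up\le C\int_1^2Up$. On $r\ge1$ the factor $r^{-16}$ is at most one. Since $(\sigma_j^2/t_j)^4=r^{-16}$, the assertion holds conditionally, and therefore unconditionally. **Q.E.D.**

PROOF OF THEOREM 1. Put $\bar\rho=\rho+\varepsilon$. By Lemma 1(a), $\sigma\asymp\sigma_j$ on $\Omega_j$. By Lemma 2(c), $E't_j^3\le C\sigma_j^6$. Insert $\kappa^*$ in (3) and apply Minkowski's inequality to get

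$$(E'F^3)^{1/3}\le b(\kappa^*)^2+C\nu(\kappa^*)^2\le C\bar\rho^{\,2}.\tag{13}$$

Let $S=\sum_j(\sigma_j^2/t_j)^4U_j$. Since $\sum_jU_j\le F$, Lemma 4 gives $E'S\le C\bar\rho^{\,2}$. By Hölder's inequality,

$$\nu(\hat\kappa)^2\le C\sum_j(\sigma_j^2/t_j)U_j\le CS^{1/4}F^{3/4}.$$

It follows that

$$E'\nu(\hat\kappa)^4\le C(E'S)^{1/2}(E'F^3)^{1/2}\le C\bar\rho^{\,4}.\tag{14}$$

Under $P'$, the periodogram $I$ is independent of the pilot. Given the pilot, the estimator (4) therefore has mean $\int\hat\kappa\,(\Phi*Vf)$. Because $Vf\in\mathcal H$, this mean differs from $f(w_0)$ by at most

$$b(\hat\kappa)+C\varepsilon\le\sqrt F+C\varepsilon.$$

By Lemma 2(b), the conditional variance is at most $C\nu(\hat\kappa)^2$. The fourth central moment of a Gaussian quadratic form is at most $15$ times its squared variance. Thus (13) and (14) yield

$$E'(\hat f(w_0)-f(w_0))^4\le C\bar\rho^{\,4}.\tag{15}$$

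Both moment bounds of the theorem now follow from Lemma 2(a) and the Cauchy inequality.

For the confidence interval, choose an admissible $h$ with $h(w_0)\ge\rho/2$, and put

$$Z=N\sum_jt_j^{-1}\int_{\Omega_j}(\Phi*h)^2.$$

Lemma 2(c) gives $E't_j^{-1}\le C\sigma_j^{-2}$, so that $E'Z\le C$ by (8). Moreover,

$$\rho/2\le b(\hat\kappa)+\Big|\int\hat\kappa(\Phi*h)\Big|\le\sqrt F\,(1+\sqrt Z).$$

Combine this with (15) and Markov's inequality. The $P'$-probability that the interval misses $f(w_0)$ then tends to zero as $C_\alpha\to\infty$, uniformly in $f$ and $N$. By Lemma 2(a), the same is true under $P$. **Q.E.D.**

PROOF OF THEOREM 2. Choose an admissible $h$ with $h(w_0)\ge\rho/2$, and let $\tilde h=V_{\sqrt nL}h$. The functions $h$ and $\tilde h$ have the same coefficients at all lags that occur in $E_N$. By (8) and the Cauchy inequality,

$$(\tilde h/\sigma)^2\le C\,W*(h/\sigma)^2.\tag{16}$$

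Since $W\le N$, this gives $|\tilde h|\le C\sigma$. By (7), also $|h|\le C\sigma$.

Put $\tilde\sigma=\Phi*f+\varepsilon$. By (8) and (12), $\tilde\sigma\asymp\sigma$. For large $N$, both $2\Phi*f$ and $2\varepsilon$ belong to $\mathcal H$, so $\tilde\sigma\in\mathcal H$. Hence, for a sufficiently small constant $\eta=\eta(\delta)$, both functions

$$f_\pm=f+\eta\tilde\sigma\pm\eta^2h$$

belong to $\mathcal U_\delta(f)$. Their values at $w_0$ differ by at least $\eta^2\rho$.

We compare the two laws by periodic embedding, a device also used by Golubev, Nussbaum and Zhou (2010) and by Romero and Speckbacher (2021). The functions $u_\pm=\eta\tilde\sigma\pm\eta^2\tilde h$ are positive even trigonometric polynomials, of degree at most $2\sqrt nL$ in each variable. Let $H=\lceil(2\sqrt n+2)L\rceil$, and let $v$ run over the grid $(2\pi/H)Z^n$ in $\mathbb T$.

Take independent centered normal variables $\xi_v,\xi_v'$ with variance $u_\pm(v)$, and form the field

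$$(2\pi/H)^{n/2}\sum_v\{\xi_v\cos(v\cdot t)+\xi_v'\sin(v\cdot t)\}.$$

The grid integrates trigonometric polynomials of degree less than $H$ exactly, so this field has autocovariance $R_{u_\pm}$ on $E_N$. Adding an independent field with spectral density $f$ produces exactly the law of the data under $f_\pm$.

The same transformation is used for both signs, so it cannot increase the Kullback–Leibler divergence. That divergence is therefore at most

$$C\sum_v\Big(\frac{u_+(v)}{u_-(v)}-1\Big)^2\le C\eta^2\sum_v\frac{\tilde h(v)^2}{\sigma(v)^2}\le C\eta^2N\int\frac{h^2}{\sigma^2}\le C\eta^2 .$$

Here we used (16) and the bound $\sum_vW(v-w)\le CN$. For small $\eta$, Pinsker's inequality shows that the total variation distance is at most $1/2$. The two-point inequality then shows that every estimator has mean absolute error at least $\eta^2\rho/4$ under one of $f_+$ and $f_-$. **Q.E.D.**

PROOF OF COROLLARY 1. Fix a smooth even function $\zeta\ge0$, supported in the unit ball, with $\zeta(0)=1$. For $0<r\le1$, define on $\mathbb T$

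$$h_r(w)=c\,r^\beta\Big\{\zeta\Big(\frac{w-w_0}r\Big)+\zeta\Big(\frac{w+w_0}r\Big)\Big\}.\tag{17}$$

Under Condition $C_1$, its coefficients are bounded by $Cc\,r^K(1+r|s|)^{-K}\le Cc(1+|s|)^{-K}$. Thus $h_r\in\mathcal H$ if $c$ is small. Since $\sigma\ge\varepsilon$, the function $h_{1/L}$ is admissible for small $c$. Hence $\rho\ge c\varepsilon$.

Under Condition $C_2$ or $C_3$, the set $\{f\in\mathcal F:R_f(0)\ge v_0\}$ is compact in $C^\infty(\mathbb T)$ and consists of nonzero real analytic functions. By compactness, there is an integer $q$ such that every such $f$ has, at every point, a derivative of order at most $q$ with absolute value at least $c$.

The Taylor polynomial of degree $q$ then has supremum norm at least $cL^{-q}$ on the ball of radius $1/L$, while the remainder is $O(L^{-q-1})$. Hence $\sigma\ge cL^{-q}$, and a small multiple of the constant $N^{-1/2}L^{-q}$ is admissible. It suffices to take $\beta\ge q+n/2$.

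Finally, if $g\in\mathcal U_\delta(f)$, then $\sigma_g\le C\sigma_f$ by Lemma 1(a), and so $\rho_N(g)\le C\rho_N(f)$. Theorems 1 and 2 now give the last assertion. **Q.E.D.**

PROOF OF THEOREM 3. Parts (a) and (b) follow from one computation. Let $(x,y)\in R^k\times R^{n-k}$ be smooth coordinates centered at $w_0$. For $0<r_0\le2$, put

$$J(r)=N\int_{|x|\le r,\ |y|\le r}(r_0+|x|)^{-4}\,dx\,dy,$$

and let $r_*$ solve $r^{2\beta}J(r)=1$. Then $r_*\to0$, uniformly in $r_0$. We claim that, with the hypotheses holding in a fixed neighborhood of $w_0$,

$$\sigma\ge c(r_0+|x|)^2\ \Longrightarrow\ \rho\ge cr_*^\beta,\qquad\quad\sigma\le C(r_0+|x|)^2\ \Longrightarrow\ \rho\le Cr_*^\beta.\tag{18}$$

For the first implication, use (17) with $r$ a small multiple of $r_*$. Since $\sigma$ is even, $N\int h_r^2/\sigma^2$ is at most a small multiple of $r_*^{2\beta}J(r_*)=1$.

For the second, let $h$ be admissible. Apply (7) with $M=1/r_*$, the chain rule, and Taylor's formula. They show that, on $\{|x|\le r_*,|y|\le r_*\}$, the function $h$ is within $Cr_*^\beta$ of a polynomial $p(x,y)$ of degree less than $m$. For $i\ge0$, let

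$$S_i=\{2^{-i-1}r_*<|x|\le2^{-i}r_*,\ |y|\le r_*\}.$$

These sets are linear images of one fixed set. Hence $p(0)^2$ is at most $C$ times the average of $p^2$ over $S_i$, with $C$ independent of $i$. It follows that either $|h(w_0)|\le Cr_*^\beta$, or

$$h(w_0)^2\operatorname{vol}(S_i)\le C\int_{S_i}h^2\qquad\text{for all }i .$$

In the latter case, multiply by $N(r_0+2^{-i}r_*)^{-4}$ and sum over $i$. This gives $h(w_0)^2J(r_*)\le CN\int h^2/\sigma^2\le C$, which proves (18).

Direct integration gives $J(r)\asymp Nr^nr_0^{-4}$ for $r\le r_0$. For $r\ge r_0$ it gives

$$J(r)\asymp\begin{cases}Nr^{n-k}r_0^{k-4}&\text{if }k\le3,\\ Nr^{n-4}\log(2r/r_0)&\text{if }k=4,\\ Nr^{n-4}&\text{if }k\ge5.\end{cases}\tag{19}$$

(a) Take $k=n$, $x=w-w_0$ and $r_0=\sqrt{\bar a}$. Since $\beta>2$, the second derivatives of the functions in $\mathcal F$ are uniformly bounded. If $f(w_0)\le a$, nonnegativity gives

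$$f(w_0+x)\le f(w_0+x)+f(w_0-x)\le2a+C|x|^2 .$$

Thus $\sigma\le C(r_0+|x|)^2$.

For the reverse bound, let $e(w)=\sum_i(1-\cos w_i)$. Take $f=c\{a+e(w-w_0)\}$ if $w_0=-w_0$ in $\mathbb T$, and take $f=c\{a+e(w-w_0)e(w+w_0)\}$ otherwise. For small $c$ we have $2f\in\mathcal F$, $f(w_0)\le a$, and $\sigma\asymp(r_0+|x|)^2$ near $w_0$.

By (18), the supremum in (5) is of order $r_*^\beta$. We have $r_0^{2\beta}J(r_0)\asymp Nr_0^{2\beta+n-4}$, and the last expression is at least one exactly when $\bar a\ge a_*$. In that range $r_*\asymp(\bar a^2/N)^{1/(2\beta+n)}$. In the other range, solving $r^{2\beta}J(r)=1$ with (19) gives the last three lines of (5).

(b) Choose coordinates in which $\mathcal Z=\{x=0\}$. Then $\sigma\asymp(L^{-1}+|x|)^2$ near $w_0$, so (18) applies with $r_0=1/L$. Because $\beta>2$, the product $Lr_*$ is bounded below by a positive power of $N$. Solving for $r_*$ with (19) gives (6).

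(c) If $1/f$ is square integrable, a small multiple of the constant $N^{-1/2}$ is admissible, since $\sigma\ge f$. On the other hand, $\sigma\le C$ and $\mathcal H$ is finite dimensional. Every admissible $h$ therefore satisfies $\|h\|_\infty\le CN^{-1/2}$. This proves the first assertion.

Suppose now that $\sqrt N\rho$ does not tend to zero. Then there are admissible functions $h_N$ such that, along a subsequence, $\sqrt Nh_N$ converges uniformly to a continuous function that is nonzero at $w_0$. Along this subsequence, the integral of $\sigma^{-2}$ over a fixed neighborhood of $w_0$ stays bounded. Since $\sigma\to f$, Fatou's lemma shows that $1/f$ is square integrable on that neighborhood. As $\varepsilon=o(N^{-1/2})$, the second assertion follows. **Q.E.D.**

PROOF OF THEOREM 4. We take medians over blocks and then intersect confidence intervals, in the manner of Lepski (1990) and Goldenshluger and Nemirovski (1997). All constants in the proofs of Theorem 1 and Corollary 1 can be taken uniform over $K\in[K_1,K_2]$.

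Let $q$ be a large constant. Put $j=\lceil(q\log N)^{1/n}\rceil$, $L'=\lfloor L/j\rfloor$ and $N'=(L')^n$. The cube $E_N$ contains $j^n$ disjoint cubes of side $L'$.

Fix an exponent $K$ for which $f$ satisfies Condition $C_1$. On each small cube, compute the interval of Theorem 1, with $L'$ in place of $L$. Let $P'$ now be the law on all of $E_N$ with spectral density $V_{c_0L'}f+A(L')^{-\beta}$. By the choice of $c_0$, the $j^n$ intervals are independent under $P'$.

Call an interval *good* if it contains $f(w_0)$ and has length at most $C\rho_{N'}(f)$. By the proof of Theorem 1 and by Corollary 1, the constants can be chosen so that each interval is good with $P'$-probability at least $0.9$. By the binomial Chernoff bound, the probability that at most half of them are good is at most $0.6^{j^n}$.

Now repeat the proof of Lemma 2(a) on $E_N$. By (7), the matrix $\Delta$ has operator norm at most $C/A$. Also $\|\Delta\|_F^2\le CN/(N'A^2)\le Cj^n/A^2$. If $A$ was chosen large enough, (10) and the Cauchy inequality bound the true probability of the same event by $e^{-j^n/5}\le N^{-q/5}$.

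Let $\mathcal I_K$ be the interval from the median of the lower endpoints to the median of the upper endpoints. Except with probability $N^{-q/5}$, it contains $f(w_0)$ and has length at most $C\rho_{N'}(f)$.

Compute $\mathcal I_K$ for the exponents $K=K_1+i/\log N\le K_2$, where $i=0,1,\dots$. Intersect these intervals in increasing order of $K$ for as long as the intersection is nonempty. Let $\check f(w_0)$ be the midpoint of the last nonempty intersection, truncated to $[0,C]$ with $C$ as in the first bound of (7).

Suppose that $f$ satisfies Condition $C_1$ with exponent $K$, and let $K'$ be the largest grid value not exceeding $K$. The classes are nested. Hence, except with probability $CN^{-q/5}\log N$, all intervals up to $\mathcal I_{K'}$ contain $f(w_0)$ and obey their length bounds. On that event $\check f(w_0)\in\mathcal I_{K'}$, so the error is at most $C\rho^{K'}_{N'}(f)$, where the superscript indicates the class.

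Since $K-K'\le1/\log N$, the envelopes for $K$ and $K'$ are comparable, and so are the two bounds on the coefficients at lags $|s|\le L'$. If $h$ is admissible for $K'$, then (8) shows that a constant multiple of $V_{c_0L'}h$ is admissible for $K$. By (7), Corollary 1 and Lemma 1(a),

$$\rho^{K'}_{N'}(f)\le C\{\rho^K_{N'}(f)+(L')^{n-K}\}\le C\rho^K_{N/\log N}(f).$$

The exceptional event contributes $O(N^{-q/5}\log N)$ to the mean squared error. By Corollary 1, this is negligible when $q$ is large. **Q.E.D.**
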